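\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\cF}{\mathcal F}
\newcommand{\C}{\mathbb C}

\title{\bf Grassmannian Phases of Three-Dimensional\\ Lattice QCD with a Four-Fermion Term\\ at Strong Coupling and Large Finite $N$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The flavour symmetry breaking pattern $U(2n)\to U(n)\times U(n)$ is proved for three-dimensional $SU(N)$ lattice gauge theory with $2n$ staggered flavours, for $N$ large but finite and at small inverse 't~Hooft coupling. The action contains an on-site four-fermion term, of any fixed positive strength, which removes the chiral symmetry of the lattice. For plaquette couplings below an $N$-dependent threshold, the phase diagram at quark masses of order $1/N$ is also derived, for any fixed number $N_f$ of flavours. There are $N_f+1$ mass intervals separated by first order transitions, and in the $p$-th of them the condensate lies close to the Grassmannian $U(N_f)/U(p)\times U(N_f-p)$. This is the sequence of Goldstone manifolds predicted by Armoni, Dumitrescu, Festuccia and Komargodski. The transition points are computed asymptotically in $N$. In each interval the finite volume partition function tends to the corresponding Itzykson-Zuber integral when first the volume and then $N$ tend to infinity.
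\end{abstract}

\section{Introduction and Summary}

Quarks in three spacetime dimensions have no chirality. The role of chiral symmetry is taken over by the flavour group $U(N_f)$, together with a $\mathbb Z_2$ which reverses the sign of the quark masses. For $N_f=2n$ it has long been expected \cite{pisarski} that strong gauge interactions break the flavour group according to
\begin{equation}\label{pattern}
U(2n)\longrightarrow U(n)\times U(n)\ .
\end{equation}
This pattern underlies the random matrix description of the Dirac spectrum of QCD$_3$ by Verbaarschot and Zahed \cite{vz}, and its field theoretical derivation by Szabo \cite{szabo}. Let $\cG$ be the set of Hermitian $N_f\times N_f$ matrices $q$ with $q^2=1$. Its components are the Grassmannians $\cG_p=U(N_f)/U(p)\times U(N_f-p)$, on which $q$ has $p$ positive eigenvalues. Both works start from the finite volume partition function
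\begin{equation}\label{iz}
I_p(A)=\int_{\cG_p}dq\ \e^{\tr Aq}
\end{equation}
with $p=n$, where $dq$ is the invariant probability measure and $A$ is the rescaled mass matrix.

Neither of the usual arguments for (\ref{pattern}) is a proof. That of Vafa and Witten \cite{vw} assumes that a condensate forms. The other, given in section 2 of \cite{szabo}, adapts the reasoning of Coleman and Witten \cite{cw} for a large number $N$ of colours. At leading order the effective potential is the sum of one even function over the eigenvalues of the condensate. This fixes the modulus of each eigenvalue but not its sign, so all the manifolds $\cG_p$ are degenerate. Armoni, Dumitrescu, Festuccia and Komargodski \cite{adfk} argued that the $1/N$ correction lifts the degeneracy in such a way that every $\cG_p$ becomes the vacuum in turn as the singlet mass increases, through $N_f$ first order transitions. Their proposal is the large $N$ counterpart of the scenario of \cite{ks}. Similar cascades have been found by saddle-point methods in matrix and four-fermion models \cite{kkv}, and there is numerical evidence for a condensate in the quenched and large $N$ theories \cite{dhkm,kn}.

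The closest rigorous result is that of Salmhofer and Seiler \cite{ss}, who proved chiral long-range order for one staggered flavour at infinite coupling, with gauge group $U(N)$, $N\leq4$, in four or more dimensions. Long-range order is also known for dimers in three dimensions \cite{taggi} and for certain four-fermion models without gauge fields \cite{gk,fg}. These works do not address the pattern (\ref{pattern}) or the competition between the manifolds $\cG_p$.

In this paper we will establish both (\ref{pattern}) and the sequence of transitions in a strongly coupled lattice gauge theory. The lattice is a three-torus whose side $L\geq4$ is a power of two, and $V=L^3$. Its bonds carry variables $U_{xy}=U_{yx}^\dagger\in SU(N)$ and the staggered signs $\eta_{x,x+\hat\mu}=-\eta_{x+\hat\mu,x}=(-1)^{x_1+\dots+x_{\mu-1}}$, with one extra layer of minus signs in each direction for antiperiodicity. The quark fields $\psi_x^{\alpha i},\bar\psi_x^{\alpha i}$ have a colour index $\alpha$ and a flavour index $i$. We write $M_x^{ij}=\sum_\alpha\bar\psi_x^{\alpha i}\psi_x^{\alpha j}$ and $M_x(A)=\sum_{ij}A_{ij}M_x^{ij}$. The partition function with Hermitian mass matrix $\cM$ is
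\begin{align}
Z(\cM)=\int dU\,d\bar\psi\,d\psi\ \exp\Bigl(&\beta\sum_{\Box}{\rm Re}\tr U_\Box+\sum_{x}\sum_{y\sim x}\eta_{xy}\,\bar\psi_xU_{xy}\psi_y\nonumber\\
&+\sum_x\Bigl[M_x(\cM)+\frac g{2N}\sum_{ij}M_x^{ij}M_x^{ji}\Bigr]\Bigr)\ ,\label{Z}
\end{align}
where $\beta\geq0$, $g>0$ and $\int d\bar\psi\,d\psi\,\e^{\bar\psi K\psi}=\det K$.

At $g=0$ staggered quarks have a chiral symmetry. The four-fermion term reduces it to $U(N_f)$ and the transformation $\psi_x\mapsto\varepsilon_x\psi_x$, $\bar\psi_x\mapsto-\varepsilon_x\bar\psi_x$, $\varepsilon_x=(-1)^{x_1+x_2+x_3}$, which sends $\cM$ to $-\cM$. This term is generated by a coupling $i\bar\psi_x\phi_x\psi_x$ to Hermitian Gaussian colour matrices $\phi_x$ with entries of variance $g/N$. Thus, if $\cM$ has eigenvalues $m_i$,
\begin{equation}\label{det}
Z(\cM)=\int d\rho(U,\phi)\ \prod_{i=1}^{N_f}\det(iH+m_i)\ ,\qquad H=-iD+\phi\ ,
\end{equation}
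where $\rho$ is a positive measure, $D$ is the staggered operator and $H$ is Hermitian. This is the structure assumed in \cite{vz,szabo}.

We will see that $Z>0$, and that the functions $f_L=V^{-1}\ln Z$ have locally uniform limits $f$ along subsequences. We fix any such subsequence and take all limits $L\to\infty$ along it. The condensate per colour is $\nabla f_L/N$, with entries $\langle M_x^{ji}\rangle/N$. The set $\cV(m)$ of {\it vacuum condensates} at singlet mass $m$ consists of all limits of $\nabla f(\cM)/N$ as $\cM\to m\,1$ through points of differentiability. It is non-empty, compact and invariant under $U(N_f)$. Matrix distances $|\cdot|$ are in the Hilbert-Schmidt norm.

Let $a\in(0,1/\sqrt5)$ be the unique solution of $g=(1+a^2)(1-5a^2)/a^2$, and put
\begin{equation}\label{const}
\Sigma_0=\frac a{1+a^2}\ ,\qquad\kappa^2=\frac{2(1-a^2)(1-5a^2)}{a^2}\ ,\qquad
\Delta=\int\limits_{[-\pi,\pi]^3}\!\frac{d^3k}{(2\pi)^3}\,\ln\Bigl(1+\frac{\kappa^2}{\hat k^2}\Bigr)>0\ ,
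\end{equation}
where $\hat k^2=\sum_\mu(2-2\cos k_\mu)$. Our first result holds in the 't~Hooft regime.

\begin{theorem}\label{T1}
Fix $g>0$, $N_f\geq2$ and $0<\epsilon<\Sigma_0/N_f$. There are $N_0$ and $b_0>0$ such that the following hold for $N\geq N_0$ and $0\leq\beta\leq b_0N$.
\begin{itemize}
\item[(a)] For $|m|\leq b_0$, every element of $\cV(m)$ is within $\epsilon$ of $\Sigma_0\cG$.
\item[(b)] Let $N_f=2n$. There is a number $\Sigma>0$, with $|\Sigma-\Sigma_0|\leq\epsilon$, such that for every $\cM$ with $n$ positive and $n$ negative eigenvalues
\[
\lim_{t\downarrow0}\,\limsup_{L\to\infty}\,\bigl|N^{-1}\nabla f_L(t\cM)-\Sigma\,\sgn\cM\bigr|=0\ .
\]
The flavour symmetry is therefore spontaneously broken according to (\ref{pattern}).
\item[(c)] If $N_f$ is odd, every element of $\cV(0)$ has non-zero trace, so the $\mathbb Z_2$ symmetry is spontaneously broken.
\end{itemize}
\end{theorem}

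By (\ref{det}), $N\Sigma$ is the Banks-Casher limit of $V^{-1}\langle\tr m(H^2+m^2)^{-1}\rangle$. As $g\to0$ the constant $\Sigma_0$ tends to $\sqrt5/6$, the strong coupling value for the theory without four-fermion term \cite{kmp}. Our second result decides which component of $\cG$ is realized.

\begin{theorem}\label{T2}
Fix $g$, $N_f$ and $\epsilon$ as above, and $R>N_f\Delta/\Sigma_0$. For every sufficiently large $N$ there is $\beta_0(N)>0$ with the following property. If $0\leq\beta\leq\beta_0(N)$, there are masses
\[
-R/N=m^*_0<m^*_1<\dots<m^*_{N_f}<m^*_{N_f+1}=R/N\ ,\qquad m^*_p=-m^*_{N_f+1-p}\ ,
\]
which satisfy
\begin{equation}\label{mp}
|Nm_p^*-\mu_p|\leq\epsilon\ ,\qquad\mu_p=\frac{\Delta}{2\Sigma_0}\,(2p-N_f-1)\qquad(1\leq p\leq N_f)\ ,
\end{equation}
and for which the following hold.
\begin{itemize}
\item[(a)] For $m_p^*<m<m_{p+1}^*$, every element of $\cV(m)$ is within $\epsilon$ of $\Sigma_0\cG_p$. In particular, its stabilizer is conjugate to a subgroup of $U(p)\times U(N_f-p)$.
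\item[(b)] At each of $m_1^*,\dots,m_{N_f}^*$ the singlet condensate $N^{-1}df(m\,1)/dm$ jumps by an amount within $\epsilon$ of $2\Sigma_0$.
\item[(c)] For $m_p^*<m<m_{p+1}^*$ and every complex matrix $A$ with $|A|\leq R$,
\[
\limsup_{L\to\infty}\,\left|\frac{Z\bigl(m\,1+A/NV\bigr)}{Z(m\,1)}-I_p(\Sigma_0A)\right|\leq\epsilon\ .
\]
\end{itemize}
\end{theorem}

For $N_f=2n$ the massless theory lies inside the interval with $p=n$, and part (c) gives the partition function of \cite{vz,szabo}, with the thermodynamic limit taken before the large $N$ limit. For $m\neq0$ the weight in (\ref{det}) is complex. Positivity of the determinant is used only for Theorem \ref{T1}(b).

Let us be clear about the scope of these results. They concern strong coupling and say nothing about the continuum limit. Each staggered flavour describes two two-component fermions of opposite mass \cite{bb}, so the Chern-Simons sectors of \cite{adfk,ks} are not addressed. Theorem \ref{T2}(a) does not exclude a further splitting of the eigenvalues of the condensate within the tolerance $\epsilon$. Finally, we derive the partition function (\ref{iz}) but not the spectral correlators of \cite{szabo}.

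The paper is arranged as follows. In section 2 we obtain from reflection positivity a bound on arbitrary operator insertions on bonds, which holds at every coupling. In section 3 we pass to flavour space and locate the saddle-point manifolds. In section 4 we show that the finite volume partition function is close to an integral over $\cG$, and in section 5 we deduce Theorem \ref{T1}. In section 6 we compute the vacuum energies and prove Theorem \ref{T2}. The proofs of two lemmas are given in the appendices. The general strategy draws on Gaussian domination and chessboard estimates \cite{fss}, on the deduction of first order transitions from forbidden values of an order parameter \cite{gap}, and on rigorous work about the selection of ground states by fluctuations \cite{obd}.

\section{Reflection Positivity}

In this section we regard the hopping term of each bond as the kernel of the identity operator on a Fock space, and study what happens when it is replaced by another operator. The letters $C,c$ denote positive constants independent of $N$, $L$ and $\beta$.

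Let $\cF$ be the Grassmann algebra of one site, with the monomials $\xi_I$ as an orthonormal basis. Let $*$ be the antilinear, order reversing map which exchanges $\psi$ and $\bar\psi$. We call an operator $K$ on $\cF$ {\it admissible} if it commutes with colour rotations and with fermion parity. Orient each bond $e=(x,y)$ from its even to its odd endpoint, and put
\begin{equation}\label{kernel}
[K]_{xy}=\sum_I\xi_I^*(\psi_x)\,(K\xi_I)(\eta_{xy}U_{xy}\psi_y)\ ,
\end{equation}
where $\bar\psi_y$ is transported in the conjugate representation. Then
\[
[1]_{xy}=\exp\bigl(\eta_{xy}\bar\psi_xU_{xy}\psi_y+\eta_{yx}\bar\psi_yU_{yx}\psi_x\bigr)
\]
is the hopping factor in (\ref{Z}). We write $Z[\{K_e\}]$ for (\ref{Z}) with these factors replaced by $[K_e]$.

Fix a bond $e_0=(x_0,y_0)$, and let $\omega(K)Z$ be the partition function with $K$ on $e_0$ alone. Let $\mathcal P$ be the columnar perfect matching containing $e_0$. It consists of all bonds parallel to $e_0$ in every second layer. We write $Z_{\mathcal P}[K]$ for the partition function with $K$ on every bond of $\mathcal P$.

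\begin{lemma}\label{RP}
For $\beta\geq0$, Hermitian $\cM$ and admissible operators $K_e$, we have $Z>0$ and
\begin{equation}\label{contr}
\bigl|Z[\{K_e\}]\bigr|\leq Z\,\prod_e\|K_e\|\ .
\end{equation}
If $K\geq0$ is admissible, then
\begin{equation}\label{chess}
0\leq\omega(K)\leq\bigl(Z_{\mathcal P}[K]/Z\bigr)^{2/V}\ .
\end{equation}
\end{lemma}

The proof is in appendix A. To apply the lemma, let $P(A)$ denote multiplication by $M(A)$ on $\cF$. By (\ref{kernel}),
\[
\bigl[\e^{P(A)}\,\e^{P(B^\dagger)^\dagger}\bigr]_{xy}=\e^{M_x(B)+M_y(A)}\,[1]_{xy}\ .
\]
The operator on the left is the $N$-th tensor power of an operator for one colour. The first order term of the latter is $P(A+B^\dagger)$ plus an anti-Hermitian operator, so its norm is at most $\exp C(|A+B^\dagger|+|A|^2+|B|^2)$. For arbitrary complex matrices $A_e,B_e$ we therefore have
\begin{equation}\label{GD}
\Bigl|\Bigl\langle\exp\sum_{e=(x,y)}\bigl(M_x(B_e)+M_y(A_e)\bigr)\Bigr\rangle\Bigr|
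\leq\exp\Bigl(CN\sum_e\bigl(|A_e+B_e^\dagger|+|A_e|^2+|B_e|^2\bigr)\Bigr)\ .
\end{equation}

Let $A$ be Hermitian. Taking $A_e=B_e=tA/6$ and expanding to first order in $t$ gives the first of the following statements, and taking $A_e=B_e=itA/6$ and expanding to second order gives the second:
\begin{equation}\label{convex}
|\nabla f_L|\leq CN\ ,\qquad f_L(\cM)+CN|\cM|^2\ \text{ is convex}\ .
\end{equation}
At fixed $N$ and $\beta$ the numbers $f_L(0)$ are bounded, since $Z\geq1$ by appendix A. Hence the limits $f$ exist, and they inherit (\ref{convex}).

We will use the following standard consequences of convexity \cite[\S\S23--25]{rock}. The directional derivative of $f$ at $m\,1$ is
\begin{equation}\label{dir}
f'(m\,1;A)=N\max_{Q\in\cV(m)}\tr AQ\ .
\end{equation}
If $\cM_L\to\cM$, then all limit points of $\nabla f_L(\cM_L)$ are subgradients of $f$ at $\cM$. Any limit of subgradients at $tA$, as $t\downarrow0$, is a subgradient at $0$ whose pairing with $A$ is maximal.

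\section{Low Energy Effective Field Theory}

We now integrate out the gauge field at $\beta=0$. It will be important later that the number of flavours is arbitrary in this section.

\subsection{Colour-Flavour Representation}

Let $W\subset\C^{N_f}\oplus\C^{N_f}$ be a subspace of dimension $r$, with orthogonal projection $\pi_W$, and let the columns of $\binom E{E'}$ be an orthonormal basis of it. Define
\begin{equation}\label{coh}
v_W=\prod_{\alpha=1}^N\int d^r\chi\ \delta(\psi^\alpha-E\chi)\,\e^{\bar\psi^\alpha E'\chi}\ \in\ \cF\ ,
\end{equation}
where $\chi$ is an $r$-component Grassmann vector and $\delta(\psi)=\prod_i\psi^i$. The Berezin-Fourier transformation in $\psi$ identifies $\cF$ with $\bigwedge(\C^N\otimes\C^{2N_f})$, and it turns each factor of (\ref{coh}) into the exterior product of the basis. So $v_W$ is a unit vector, determined by $W$ up to a phase. In this picture $P(A)$ is the generator $\left(\begin{smallmatrix}0&0\\A&0\end{smallmatrix}\right)$ of $GL(2N_f)$. For the graph $W_b=\{(u,bu)\}$ of a matrix $b$,
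\[
v_{W_b}=\e^{M(b)}\det(1+b^\dagger b)^{-N/2}\ .
\]
Up to a phase $v_W^*=v_{W^*}$, where $W^*=\{(u,u'):(u',-u)\perp W\}$. The map $\pi_W\mapsto\pi_{W^*}$ is an isometry, and $W_b^*=W_{b^\dagger}$.

Haar integration over a bond turns $[K]$ into $[\Pi K]$, where $\Pi$ is the projection onto colour singlets. By skew Howe duality \cite{howe}, the singlets form the sum over $0\leq r\leq2N_f$ of the irreducible representations of $U(2N_f)$ with rectangular Young diagrams $(N^r)$, and the $v_W$ are their coherent states. Schur's lemma then gives the colour-flavour transformation \cite{cft},
\begin{equation}\label{cf}
\Pi=\int dW\ |v_W\rangle\langle v_W|\ .
\end{equation}
Here $dW$ is the invariant measure whose mass on the $r$-th Grassmannian is the dimension $\prod_{i\leq r}\prod_{j\leq2N_f-r}\bigl(1+N/(i+j-1)\bigr)$ of the representation. Its total mass satisfies
\begin{equation}\label{dim}
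d(N_f)\leq(2N_f+1)\binom{N+2N_f}{2N_f}^{2N_f}\ .
\end{equation}
On graphs, $dW$ is a constant multiple of $\det(1+b^\dagger b)^{-2N_f}db$.

The on-site factor in (\ref{Z}) is the average of $\e^{M_x(\sigma_x)}$ over Hermitian flavour matrices $\sigma_x$ with probability density proportional to $\e^{-N|\sigma_x-\cM|^2/2g}$. After inserting (\ref{cf}) on every bond, the Grassmann integral factorizes over sites and colours, up to a sign. A site contributes $\tau(\sigma;W_1,\dots,W_6)^N$, where $W_e$ is replaced by $W_e^*$ at even sites. By (\ref{coh}), $\tau$ is the determinant of the linear map
\begin{equation}\label{tau}
(\psi,\chi_1,\dots,\chi_6)\longmapsto\Bigl(E_1\chi_1-\psi,\dots,E_6\chi_6-\psi,\ \sigma\psi+\sum_eE'_e\chi_e\Bigr)\ ,
\end{equation}
and it vanishes unless $\sum_e\dim W_e=6N_f$. When all the subspaces are graphs there are no signs, and the integrand is
\begin{equation}\label{graph}
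\prod_e\det(1+b_e^\dagger b_e)^{-N}\prod_{x\ {\rm even}}\det\Bigl(\sigma_x+\sum_{e\ni x}b_e^\dagger\Bigr)^N\prod_{y\ {\rm odd}}\det\Bigl(\sigma_y+\sum_{e\ni y}b_e\Bigr)^N\ .
\end{equation}

\subsection{Saddle-Point Manifolds}

The integrand is complex, but its modulus can be maximized one site at a time. Put
\[
s=g\Sigma_0=\frac{1-5a^2}a\ ,\qquad\varphi_0=-\ln\Sigma_0-3\ln(1+a^2)-\frac{s^2}{2g}\ ,
\]
and note that $s+6a=1/\Sigma_0$.

\begin{lemma}\label{site}
There is $c_0>0$, depending on $g$ but not on $N_f$, such that for all Hermitian $\sigma$ and all $W_1,\dots,W_6$,
\[
\ln|\tau|-\frac{|\sigma|^2}{2g}\leq N_f\varphi_0-c_0|\sigma-sq|^2-c_0\sum_{e=1}^6\bigl|\pi_{W_e}-\pi_{W_{aq}}\bigr|^2\ ,
\]
where $q=\sgn\sigma\in\cG$, with $\sgn0=1$. Equality holds for $\sigma=sq$ and $W_e=W_{aq}$.
\end{lemma}

This is proved in appendix B. All components of $\cG$ give the same maximum, which is the degeneracy described in section 1.

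We can already bound $Z$ from below at every coupling. Put the projection onto $v_{W_{a1}}$ on all bonds in (\ref{contr}). The gauge field decouples and contributes the pure gauge partition function $Z_{\rm YM}$, which is at least $1$ by Jensen's inequality. At $\cM=0$ each site contributes the Gaussian average of $(1+a^2)^{-3NN_f}\det(\sigma+6a)^N$. By Lemma \ref{site} the modulus of this integrand has a unique maximum, at $\sigma=s\,1$, where the integrand is positive. Laplace's method and (\ref{convex}) give
\begin{equation}\label{lower}
Z(\cM)\geq Z_{\rm YM}\,\exp V\bigl(NN_f\varphi_0-C\ln N-CN|\cM|\bigr)\ .
\end{equation}

\section{Finite Volume Partition Functions}

In this section we express the finite volume partition function through the state $\omega$ of one bond, and then show that this state is concentrated near $\cG$. Both steps are uniform in the volume.

\subsection{Dominance of the Zero Mode}

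Define $Y(A)=\bigl(P(A)+P(A^\dagger)^\dagger\bigr)/2N$. Then $2NY(A)$ is the generator of $h_A=\left(\begin{smallmatrix}0&A\\A&0\end{smallmatrix}\right)$. For bounded $A$ the operators $Y(A)$ are bounded uniformly in $N$, and their commutators are $O(1/N)$. They are Hermitian when $A$ is.

\begin{lemma}\label{zero}
Uniformly in $\beta\geq0$, $L$, Hermitian $\cM$ and complex $A$ in a bounded set,
\[
\frac{Z(\cM+A/NV)}{Z(\cM)}=\omega\bigl(\e^{Y(A)}\bigr)+O\bigl(N^{-1/2}\bigr)\ .
\]
\end{lemma}

\noindent{\it Proof.} Let $h(x)=1/V-\frac12\delta_{x,y_0}$ on odd sites and $h(x)=0$ on even sites. Since $\sum_xh(x)=0$, the gradient of a solution of the lattice Poisson equation provides real numbers $j_e$ with $\sum_{e\ni x}j_e=h(x)$. In three dimensions
\[
\sum_ej_e^2=\frac1V\sum_{k\neq0}\frac{|\hat h(k)|^2}{\hat k^2}\leq C\ .
\]
Define $j'_e$ in the same way, with the sublattices exchanged and $x_0$ in place of $y_0$. For $z\in\C$, take
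\[
A_e=-B_e^\dagger=\bigl(z\,j_eA-\bar z\,j'_eA^\dagger\bigr)/N
\]
in (\ref{GD}), and then add $A/2N$ to both $A_{e_0}$ and $B_{e_0}$. The terms containing $\bar z$ cancel at every site, so the expectation value is an entire function $G(z)$. By (\ref{GD}), $|G(z)|\leq C$ for $|z|\leq2\sqrt N$. Cauchy's estimate gives $G(1)-G(0)=O(N^{-1/2})$.

At $z=1$ the source is $A/NV$ at every site, so $G(1)$ is the ratio of partition functions. At $z=0$ we have $G(0)=\omega\bigl(\e^{P(A)/2N}\e^{P(A^\dagger)^\dagger/2N}\bigr)=\omega(\e^{Y(A)})+O(1/N)$. \hfill$\Box$

\subsection{Localization onto the Goldstone Manifolds}

Let $T_1,\dots,T_{N_f^2}$ be an orthonormal basis of Hermitian matrices. For Hermitian $Q$, the operator
\[
\Theta_Q=\sum_l\bigl(Y(T_l)-\tr T_lQ\bigr)^2
\]
measures the squared distance of the order parameter from $Q$.

\begin{lemma}\label{loc}
Let $Q\notin\Sigma_0\cG$. There is $r>0$ such that the spectral projection ${\bf 1}(\Theta_Q\leq r^2)$ satisfies $\omega({\bf 1}(\Theta_Q\leq r^2))\to0$ whenever $N\to\infty$, $\beta/N\to0$ and $\cM\to0$, uniformly in $L$.
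\end{lemma}

\noindent{\it Proof.} Let $\varrho>0$ be the distance from $Q$ to $\Sigma_0\cG$, and put $\Theta=\Theta_Q/C_1$, with $C_1$ chosen so that $0\leq\Theta\leq1$ for all $N$. For a small constant $\lambda>0$ let
\[
K=(1-\Theta)^J\ ,\qquad J=\lfloor\lambda N\rfloor\ ,\qquad t=\lambda J/N=\lambda^2+o(1)\ .
\]
We will show that $\omega(K)$ is exponentially small. The plaquette action will be removed by H\"older's inequality, at the price of a number of replicas proportional to $N$.

We begin with an operator bound. Let $A$ be Hermitian with $|A|=1$, and $X=Y(A)-\tr AQ$. Since $X^2\leq\Theta_Q$, we have $\e^{2\lambda X}\leq1+\Theta+C\lambda^2$, and hence $\|\e^{\lambda X}(1-\Theta)\|\leq1+C\lambda^2$. The operator $\e^{tNX}K$ is the ordered product of the factors
\[
\e^{\lambda X}\cdot\e^{j\lambda X}(1-\Theta)\,\e^{-j\lambda X}\ ,\qquad j=J-1,\dots,0\ .
\]
Conjugation by $\e^{j\lambda X}$ is the adjoint action of an element of $GL(2N_f)$ within $C\lambda^2$ of the identity, so it changes $\Theta$ by $O(\lambda^2)$ in norm. Therefore
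\begin{equation}\label{op}
\bigl\|K\e^{tNX}\bigr\|=\bigl\|\e^{tNX}K\bigr\|\leq\e^{C\lambda^3N}\ .
\end{equation}

Next consider $2k$ replicas, that is, the Fock space with $2kN_f$ flavours. Given $q\in\cG$, choose $A$ parallel to $\Sigma_0q-Q$, and abbreviate $h=h_{A\otimes1}$ and $\pi_0=\pi_{W_{aq\otimes1}}$. Then $|h|^2=4k$ and $\frac12\tr\pi_0h=2k\Sigma_0\tr Aq\geq2k(\tr AQ+\varrho)$. If the columns of $F$ are an orthonormal basis of $W$, then
\[
\bigl\|\e^{-tNY(A\otimes1)}v_W\bigr\|^2=\det\bigl(F^\dagger\e^{-th}F\bigr)^N\leq\exp N\bigl(-t\tr\pi_Wh+Ckt^2\bigr)\ .
\]
We combine this with (\ref{op}) in each replica and with $t\sqrt k\,|\pi_W-\pi_0|\leq c_0|\pi_W-\pi_0|^2+Ckt^2$. For $\lambda$ sufficiently small and $N$ large, we obtain
\begin{equation}\label{rep}
\bigl\|K^{\otimes2k}v_W\bigr\|\leq\exp N\bigl(-2k\gamma+c_0|\pi_W-\pi_0|^2\bigr)\ ,\qquad\gamma=\lambda^2\varrho/2\ ,
\end{equation}
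for all $k$, $q$ and $W$.

Let $z(U,\sigma)$ be the Grassmann integral at fixed $U$ and $\sigma$, with $K$ on the bonds of $\mathcal P$. It is real. Indeed, the antilinear order reversing map $\psi_x\leftrightarrow\varepsilon_x\bar\psi_x$ fixes $M_x(\sigma_x)$ and sends $[K]$ to $[*K*]$, and $*$ commutes with each $Y(T_l)$. Thus $|z|^{2k}$ is the Grassmann integral for $2kN_f$ flavours, with site matrices $\sigma_x\otimes1$ and with $K^{\otimes2k}$ on $\mathcal P$.

We integrate $|z|^{2k}$ with respect to Haar measure and use (\ref{cf}), on both sides of $K^{\otimes2k}$ for the bonds of $\mathcal P$. We bound the resulting matrix elements by (\ref{rep}), where $W$ is the subspace seen by the odd endpoint $y$ and $q=\sgn\sigma_y$. We bound the sites by Lemma \ref{site}, whose last term cancels the last term of (\ref{rep}). This gives
\[
\Bigl(\int dU\,|z|^{2k}\Bigr)^{1/2k}\leq d(2kN_f)^{2V/k}\,\exp N\sum_x\Bigl(N_f\varphi_0-\frac\gamma2+\frac{|\sigma_x|^2}{2g}-c_0|\sigma_x-s\sgn\sigma_x|^2\Bigr)\ .
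\]
The normalized Yang-Mills measure has density at most $\e^{3\beta NV}$. By H\"older's inequality, the Yang-Mills average of $|z|$ is at most $\e^{3\beta NV/2k}$ times this expression. We integrate over $\sigma$ and divide by (\ref{lower}) to find
\[
\frac1V\ln\frac{Z_{\mathcal P}[K]}Z\leq-\frac{\gamma N}2+\frac2k\ln d(2kN_f)+\frac{3\beta N}{2k}+o(N)\ .
\]

Take $k=\lfloor\vartheta N\rfloor$. By (\ref{dim}) the second term is at most $CN\vartheta\ln(1/\vartheta)$, which is below $\gamma N/8$ for a small constant $\vartheta$. The third term is then $o(N)$. So (\ref{chess}) gives $\omega(K)\leq\e^{-\gamma N/2}$ for large $N$. Finally $K\geq(1-r^2/C_1)^{\lambda N}\,{\bf 1}(\Theta_Q\leq r^2)$, and the lemma follows for small $r$. \hfill$\Box$

\begin{proposition}\label{mix}
Given $\epsilon',R>0$, there are $N_0$ and $b_1>0$ with the following property. For $N\geq N_0$, $0\leq\beta\leq b_1N$, $|\cM|\leq b_1$ and every $L$, there is a probability measure $\nu$ on $\cG$ such that
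\begin{equation}\label{mixeq}
\sup_{|A|\leq R}\,\left|\frac{Z(\cM+A/NV)}{Z(\cM)}-\int d\nu(q)\ \e^{\Sigma_0\tr Aq}\right|\leq\epsilon'\ .
\end{equation}
If $\cM=m\,1$, then $\nu$ may be taken to be $U(N_f)$ invariant.
\end{proposition}

\noindent{\it Proof.} Suppose that (\ref{mixeq}) cannot be achieved along a sequence with $N\to\infty$, $\beta/N\to0$ and $\cM\to0$. Pass to a subsequence on which $\omega$ converges on all polynomials in the $Y(T_l)$. These operators are Hermitian and bounded, and they commute in the limit. The limit state is therefore a compactly supported probability measure on Hermitian matrices. By Lemma \ref{loc} it vanishes on a ball around each $Q\notin\Sigma_0\cG$, so it is supported on $\Sigma_0\cG$. The functions $\omega(\e^{Y(A)})$ converge to its Laplace transform uniformly for bounded $A$, and Lemma \ref{zero} gives a contradiction. For $\cM=m\,1$ the ratio in (\ref{mixeq}) is invariant under unitary conjugation of $A$, so we may average $\nu$ over $U(N_f)$. \hfill$\Box$

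\section{Flavour Symmetry Breaking}

We can now prove Theorem \ref{T1}. Suppose that $f$ is differentiable at $\cM$, with $|\cM|\leq b_1$, and put $Q=\nabla f(\cM)/N$. Then $|Q|\leq C$. For Hermitian $A$ the ratio in (\ref{mixeq}) tends to $\e^{\tr AQ}$, by the convergence of gradients recalled in section 2. Multiply (\ref{mixeq}) by $\e^{-\tr AQ}$ and sum over $A=\pm T_l$. For large $L$ this gives
\[
\frac12\int d\nu(q)\ |\Sigma_0q-Q|^2\leq\sum_l\int d\nu(q)\ \Bigl(\cosh\tr T_l(\Sigma_0q-Q)-1\Bigr)\leq C\epsilon'\ .
\]
So $Q$ is within $C\sqrt{\epsilon'}$ of $\Sigma_0\cG$. The same is true of limits of such matrices, which proves part (a). Part (c) follows because $|\tr q|\geq1$ on $\cG$ for odd $N_f$.

For part (b) we combine this with the positivity argument of \cite{vw}. Let $N_f=2n$ and $\Gamma={\rm diag}(1_n,-1_n)$. Since $H$ has even dimension, (\ref{det}) gives $Z(m\Gamma)=\int d\rho\,|\det(iH\pm m)|^{N_f}$. By H\"older's inequality,
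\[
f(\cM)\leq\frac1{N_f}\sum_if\bigl(|m_i|\,\Gamma\bigr)\ ,
\]
with equality at $\cM=0$. Define $\Sigma=f'(0;\Gamma)/NN_f$. Then $f'(0;A)\leq N\Sigma\,\|A\|_1$, where $\|\cdot\|_1$ is the trace norm. Hence every subgradient of $f/N$ at $0$ has operator norm at most $\Sigma$.

By (\ref{dir}) some $Q\in\cV(0)$ has $\tr\Gamma Q=N_f\Sigma$, and the norm bound forces $Q=\Sigma\Gamma$. Part (a) then gives $|\Sigma-\Sigma_0|\leq\epsilon$, so $\Sigma>0$, and by invariance $\Sigma\cG_n\subset\cV(0)$.

Now let $\cM$ have $n$ positive and $n$ negative eigenvalues. The matrix $\Sigma\sgn\cM$ belongs to $\cV(0)$, and it is the only maximizer of $\tr\cM Q$ among Hermitian matrices of operator norm at most $\Sigma$. It is therefore the limit of all subgradients of $f/N$ at $t\cM$ as $t\downarrow0$. These include all limit points of $\nabla f_L(t\cM)/N$, and Theorem \ref{T1} is proved.

\section{Vacuum Energies and Phase Diagram}

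To compare the components of $\cG$ we need the free energy in infinite volume up to $o(1)$, which is one order in $1/N$ beyond the saddle-point value.

\begin{proposition}\label{energy}
Given $R$, there are numbers $f_N^0$ and $\beta_0(N)>0$ such that
\begin{equation}\label{en}
f\Bigl(\frac\mu N\,1\Bigr)=f_N^0+\max_{0\leq p\leq N_f}\bigl[\Delta\,p(N_f-p)+\mu\Sigma_0(2p-N_f)\bigr]+o(1)
\end{equation}
as $N\to\infty$, uniformly in $|\mu|\leq R$, $0\leq\beta\leq\beta_0(N)$ and the choice of thermodynamic limit.
\end{proposition}

We will prove (\ref{en}) first at $\beta=0$ on a torus which grows slowly with $N$, and then transfer it to all larger tori. Let $\ell$ be the power of two with $\ln^2N\leq\ell<2\ln^2N$, and put $L_0=2\ell$ and $V_0=L_0^3$.

\subsection{Fluctuations on a Small Torus}

We use the representation of section 3 with $L=L_0$. The mass enters only through the factor $\exp\sum_x\bigl(\mu\tr\sigma_x/g+O(1/N)\bigr)$. Let $\delta^2$ be the sum over all sites of the squared distances in Lemma \ref{site}, and let $q_x=\sgn\sigma_x$. Neighbouring sites share a bond, so $|q_x-q_0|\leq C\sqrt{V_0}\,\delta$. The whole configuration is therefore within $CV_0\delta$ of the constant one $\sigma_x=sq_0$, $b_e=aq_0$.

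It follows that configurations at distance more than $cN^{-2/5}$ from this constant one contribute at most
\begin{equation}\label{tail}
\e^{NV_0N_f\varphi_0}\,N^{CV_0}\,\exp\bigl(-cN^{1/5}/V_0^2\bigr)\ .
\end{equation}
The main terms found below are at least $\e^{NV_0N_f\varphi_0}N^{-CV_0}$, so (\ref{tail}) is negligible.

Near a constant configuration the integrand is (\ref{graph}). We use the $U(N_f)$ invariance to set $q_0=q={\rm diag}(1_p,-1_{N_f-p})$, so that $\sigma_0$ commutes with $q$. The Jacobian is a positive analytic function of $\sigma_0$. Write
\[
\sigma_x=sq+\zeta_x\ ,\qquad b_e=aq+u_e+iv_e\ ,\qquad X_x=\zeta_x+\sum_{e\ni x}(u_e-i\varepsilon_xv_e)\ ,
\]
with $\zeta,u,v$ Hermitian. Since $(\det q)^{NV_0}=1$, the rapidly varying part of the integrand is $\e^{-NS}$ with
\[
S=\sum_e\ln\det(1+b_e^\dagger b_e)+\sum_x\Bigl(\frac{|\sigma_x|^2}{2g}-\ln\det\bigl(\Sigma_0^{-1}+qX_x\bigr)\Bigr)\ .
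\]
The linear terms of $S$ cancel. To find the quadratic terms, expand the fields in an orthonormal Hermitian basis with $qT_lq=\pm T_l$. Each component contributes
\begin{equation}\label{quad}
S_\pm=\sum_x\frac{\zeta_x^2}{2g}+\sum_e\frac{(1\mp a^2)u_e^2+(1\pm a^2)v_e^2}{(1+a^2)^2}\pm\frac{\Sigma_0^2}2\sum_xX_x^2\ .
\end{equation}
There are $2p(N_f-p)$ components with the lower sign, and for these $\zeta_0=0$. By Lemma \ref{site} and the distance bound above, the real part of the total quadratic form is at least $cV_0^{-2}$ times the squared norm.

Because this form is complex and the dimension grows, we must justify the Gaussian approximation. Choose real linear coordinates in which the form is $\frac12\sum_j(1+i\theta_j)y_j^2$ with $\theta_j$ real, and restrict to the box $|y_j|\leq N^{-2/5}$. The error is of the size (\ref{tail}). On the complex polydisc $|y_j|\leq N^{-2/5}$ the remaining factors of the integrand are holomorphic, and they equal their value at the origin times $1+O(V_0^CN^{-1/5})$. Deform the $j$-th interval into the diameter along $(1+i\theta_j)^{-1/2}$ and two circular arcs. On the arcs ${\rm Re}\,(1+i\theta_j)y_j^2\geq N^{-4/5}$, so terms involving an arc are again negligible. On the product of the diameters the Gaussian has constant phase. Hence the integral equals the Gaussian one up to a factor $1+o(1)$.

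The first two sums in (\ref{quad}) define a real Gaussian measure, whose normalization is the same for both signs apart from the missing variable $\zeta_0$. Let $\mathcal C$ be the matrix of second moments of the $X_x$ in this measure. The last sum in (\ref{quad}) produces the factor $\det(1\pm\Sigma_0^2\mathcal C)^{-1/2}$. This factor is positive, since it stays real and non-zero as that sum is switched on. Let $\mathcal A$ be the adjacency matrix of the torus. Before imposing $\zeta_0=0$ we have
\[
\Sigma_0^2\,\mathcal C=\frac{1-5a^2}{1+a^2}\pm\frac{6a^4}{1-a^4}+\frac{a^2}{1-a^4}\,\mathcal A\ ,
\]
and therefore, for the upper and lower signs respectively,
\[
1+\Sigma_0^2\,\mathcal C=\frac{a^2}{1-a^4}\,\bigl(\kappa^2+6+\mathcal A\bigr)\ ,\qquad
1-\Sigma_0^2\,\mathcal C=\frac{a^2}{1-a^4}\,\bigl(6-\mathcal A\bigr)\ .
\]

Both $6+\mathcal A$ and $6-\mathcal A$ have the eigenvalues $\hat k^2$. The components with the upper sign thus have mass $\kappa$, and those with the lower sign are the Goldstone bosons. The condition $\zeta_0=0$ adds $g\Sigma_0^2$ to one diagonal entry of the second matrix, which replaces its zero eigenvalue by $g\Sigma_0^2/V_0$ in the determinant. We conclude that
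\[
Z=(1+o(1))\sum_pG_p\,\e^{V_0\mu\Sigma_0(2p-N_f)}\ ,
\]
with positive constants $G_p$ independent of $\mu$, and
\[
\ln\frac{G_p}{G_0}=p(N_f-p)\sum_{k\neq0}\ln\Bigl(1+\frac{\kappa^2}{\hat k^2}\Bigr)+O(\ln N)\ .
\]
Since $V_0\gg\ln N$, this is (\ref{en}) for $f_{L_0}$, with $f_N^0=V_0^{-1}\ln G_0$.

\subsection{Thermodynamic Limit}

Consider a cube of side $\ell$ at $\beta=0$, with a coherent state inserted at the inner end of each bond that leaves it. Let $\Xi$ be the maximum modulus of its partition function over these states. We claim that for $L\geq L_0$, $0\leq\beta\leq1$ and $|\mu|\leq R$,
\begin{equation}\label{cut}
\Xi^{V/\ell^3}\leq Z\leq\bigl(d(N_f)^{3\ell^2}\,\Xi\bigr)^{V/\ell^3}\,(1+C_N\beta)^{3V}\ ,
\end{equation}
where $C_N$ depends on $N$ but not on $L$.

For the lower bound, tile the torus by mirror images of a maximizing cube. The two ends of a bond between cubes then carry $v_W^*$ and $v_W$ for some $W$. Put $|v_W\rangle\langle v_W|$ on such a bond, and $\Pi$ on all other bonds. The gauge field decouples and the partition function has modulus $Z_{\rm YM}\,\Xi^{V/\ell^3}$. Now apply (\ref{contr}).

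For the upper bound at $\beta=0$, insert (\ref{cf}) on the bonds between cubes and take absolute values. Together with (\ref{lower}), this also bounds $\Xi$ from below by a positive constant depending on $N$. For $\beta>0$, write each plaquette weight as $1+(\e^{\beta\,{\rm Re}\tr U_\Box}-1)$ and expand in sets $\mathcal S$ of plaquettes. Hold the bond variables of $\mathcal S$ fixed and expand their hopping factors in monomials, while treating all other bonds as before. A cube which contains no vertex of $\mathcal S$ contributes at most $\Xi$. There are at most $4|\mathcal S|$ other cubes, and each contributes at most a constant depending on $N$. So the term of $\mathcal S$ is at most $(C_N\beta)^{|\mathcal S|}$ times the bound for $\beta=0$. Summing over $\mathcal S$ proves (\ref{cut}).

By (\ref{dim}), $\ln d(N_f)\leq C\ln N$. Applying (\ref{cut}) both to $(L,\beta)$ and to $(L_0,0)$, we see that the two free energies differ by at most $C/\ln N+3C_N\beta$. Proposition \ref{energy} follows on choosing $\beta_0(N)\leq1$ with $C_N\beta_0(N)\to0$.

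\subsection{The Sequence of Transitions}

We now prove Theorem \ref{T2}. All errors $o(1)$ refer to $N\to\infty$ with $\beta\leq\beta_0(N)$ and $|m|\leq(R+1)/N$, and we use Proposition \ref{energy} on this larger interval.

Put $F(m)=f(m\,1)/N$. By (\ref{dir}), the one-sided derivatives $F'(m-)$ and $F'(m+)$ are the smallest and largest traces of elements of $\cV(m)$. Theorem \ref{T1}(a) therefore gives integers $p_\pm(m)$ between $0$ and $N_f$ with
\begin{equation}\label{step}
F'(m\pm)=\Sigma_0\bigl(2p_\pm(m)-N_f\bigr)+o(1)\ .
\end{equation}
Since $F+Cm^2$ is convex and $m=O(1/N)$, we have $p_-(m)\leq p_+(m)\leq p_-(m')$ for $m<m'$.

The maximum in (\ref{en}) is attained at $p$ exactly when $\mu_p\leq\mu\leq\mu_{p+1}$, where we set $\mu_0=-\infty$ and $\mu_{N_f+1}=\infty$. By convexity again, $p_\pm(m)=p$ for large $N$ whenever $Nm$ stays in a compact subset of $(\mu_p,\mu_{p+1})\cap[-R,R]$. So for each $p=1,\dots,N_f$ there is a unique point $m_p^*$ at which $p_\pm$ steps from $p-1$ to $p$, and $Nm_p^*=\mu_p+o(1)$. The relation $m_p^*=-m^*_{N_f+1-p}$ holds because $F$ is even.

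Letting $m\to m_p^*$ from both sides in (\ref{step}) gives part (b). For $m_p^*<m<m_{p+1}^*$, every element of $\cV(m)$ is close to $\Sigma_0\cG$ and has trace $\Sigma_0(2p-N_f)+o(1)$. This gives part (a).

For part (c), Proposition \ref{mix} shows that the ratio of partition functions is
\[
\sum_{p'}w_{p'}\,I_{p'}(\Sigma_0A)+o(1)\ ,
\]
with probabilities $w_{p'}$ which may depend on $L$. For $A=\pm1$ and large $L$, the same ratio is $\e^{\pm\Sigma_0(2p-N_f)}+o(1)$, by (\ref{step}) and the convergence of gradients. Hence
\[
\sum_{p'}w_{p'}\cosh\bigl(2\Sigma_0(p'-p)\bigr)=1+o(1)\ ,
\]
so that $w_p=1-o(1)$. This completes the proof of Theorem \ref{T2}.

\appendix

\section{The Reflection Inequality}

Here we prove Lemma \ref{RP}. The positivity used is that of Osterwalder and Seiler \cite{os}, and the maximization argument is modelled on \cite{kls}.

The signs $\eta_{xy}$ have product $-1$ around every plaquette and along every straight line that winds around the torus. This determines them up to sign changes of the fields at individual sites, which do not affect $Z[\{K_e\}]$. Any reflection in a plane bisecting bonds may therefore be taken to be $r:x_1\mapsto1-x_1$, with halves $\Lambda_+=\{1\leq x_1\leq L/2\}$ and $\Lambda_-=r\Lambda_+$, and with the antiperiodic signs of direction 1 placed between $x_1=L/2$ and $x_1=L/2+1$. Then $\eta_{rx,x}=1$ on a crossing bond with $x\in\Lambda_+$, and $\eta_{ry,rx}=\eta_{xy}$ on a bond inside $\Lambda_+$.

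Let $\theta$ be the antilinear, order reversing map with $\psi_x\mapsto\bar\psi_{rx}$, $\bar\psi_x\mapsto\psi_{rx}$, which sends a function of the $U_{xy}$ to its complex conjugate evaluated at the $U_{rx,ry}$. It exchanges the site and plaquette factors of the two halves. For admissible $K$, (\ref{kernel}) gives
\[
\theta[K]_{xy}=[K^\dagger]_{ry,rx}\ ,\qquad[K]_{xy}=[*K^\dagger*]_{yx}\ .
\]
By the second identity, reversing a bond preserves the norm and the positivity of its operator. So we may orient all crossing bonds from $\Lambda_-$ to $\Lambda_+$.

Every factor of the integrand is gauge invariant and the crossing bonds are disjoint, so we may set their gauge variables to $1$. The crossing plaquettes then give a product of factors $\exp(\beta\,{\rm Re}\tr U_{xy}U_{rx,ry}^\dagger)$, which is a positive definite kernel for $\beta\geq0$. For functions $F,G$ of the fields in $\Lambda_+$, let $(F,G)$ be the integral of $\theta(F)\,G$ against this kernel. The Berezin integral picks out the top coefficient of $G$ and the conjugate of that of $F$. Hence $(\cdot,\cdot)$ is positive semi-definite.

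If $\theta(\xi_1)\xi_1'$ is even, then $\theta(\xi_1)\xi_1'\,\theta(\xi_2)\xi_2'=\theta(\xi_1\xi_2)\,\xi_1'\xi_2'$. The product of the crossing factors is therefore $\sum_{I,I'}\mathbb K_{I'I}\,\theta(\xi_I)\,\xi_{I'}$. Here $\mathbb K$ is the tensor product of the crossing operators, and the $\xi_I$ are the monomials on the boundary of $\Lambda_+$. Writing the other factors as $\theta(F)\,G$, we get
\begin{equation}\label{gram}
Z[\{K_e\}]=\sum_{I,I'}\mathbb K_{I'I}\,(F\xi_I,G\xi_{I'})\ .
\end{equation}
The Cauchy-Schwarz inequality gives
\begin{equation}\label{cs}
\bigl|Z[\{K_e\}]\bigr|^2\leq\|\mathbb K\|^2\,Z[\{K_e^+\}]\,Z[\{K_e^-\}]\ .
\end{equation}
The assignment $K^\pm$ agrees with $K$ in $\Lambda_\pm$, is its adjoint mirror image in the other half, and is the identity on crossing bonds. Both partition functions on the right are non-negative.

Among the assignments with all $\|K_e\|\leq1$ which maximize $|Z[\{K_e\}]|$, choose one with the fewest bonds on which $K_e\neq1$. If there is such a bond, reflect in the plane which bisects it. By (\ref{cs}) both $K^+$ and $K^-$ are maximizers, and one of them has fewer such bonds. This is a contradiction, so the identity is a maximizer, and (\ref{contr}) follows by multilinearity.

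Projecting onto the top monomial on $\mathcal P$, and onto the constants elsewhere, gives $Z\geq Z_{\rm YM}\geq1$. The positivity of $\omega$ is (\ref{gram}) with $F=G$.

For the upper bound in (\ref{chess}), let $\omega_B$ be the normalized partition function with $K$ on the bonds of $\mathcal P$ in a rectangular block $B$. If $B$ lies in one half of the torus, (\ref{cs}) gives $\omega_B^2\leq\omega_{B\cup rB}$. We start from $B=\{x_0,y_0\}$ and reflect repeatedly in a face of the block. Since $L$ is a power of two, the block fills the torus after $\log_2(V/2)$ steps, and this gives (\ref{chess}).

\section{The One-Site Inequality}

Here we prove Lemma \ref{site}. We may assume that $\sum_e\dim W_e=6N_f$. For vectors $(u_e,u'_e)\in W_e$, let $\bar u$ be the mean of the six $u_e$. Eliminating $\psi$ from (\ref{tau}) shows that $|\tau|=C_a^{N_f}|\det T|$, where $C_a$ depends only on $a$ and
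\[
T\bigl((u_e,u_e')_e\bigr)=\Bigl(\sqrt{1+a^2}\,(u_e-\bar u)_e\ ,\ \sqrt{\tfrac{6a^2}{1+a^2}}\,\Bigl(\sigma\bar u+\sum_eu_e'\Bigr)\Bigr)\ .
\]
The first entry lies in the space of six-tuples with sum zero, so $T$ maps between spaces of dimension $6N_f$. It is unitary when $\sigma=sq$ and $W_e=W_{aq}$.

The inequality $\ln x\leq x-1$, applied to the eigenvalues of $T^\dagger T$, gives
\begin{equation}\label{amgm}
\ln|\det T|\leq\frac12\sum_e\tr\mathcal B\,\pi_{W_e}-3N_f\ ,
\end{equation}
where $\mathcal B$ is the matrix of the quadratic form
\[
\frac{5(1+a^2)}6\,|u|^2+\frac{6a^2}{1+a^2}\,\Bigl|u'+\frac{\sigma u}6\Bigr|^2\ .
\]
In an eigenbasis of $\sigma$, with eigenvalues $\sigma_i$, the matrix $\mathcal B$ splits into $2\times2$ blocks of determinant $5a^2$. The larger eigenvalue $\lambda(\sigma_i^2)$ of a block satisfies
\[
\lambda(x)+\frac{5a^2}{\lambda(x)}=\frac{5(1+a^2)}6+\frac{6a^2}{1+a^2}+\frac{a^2x}{6(1+a^2)}\ .
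\]
Since $a<1/\sqrt5$, we have $\lambda(x)\geq\lambda(0)>\sqrt5\,a$. So the spectrum of $\mathcal B$ keeps a distance $c_1>0$ from $\sqrt5\,a$, uniformly in $\sigma$ and $N_f$.

Let $\pi_+$ be the spectral projection onto the larger eigenvalues. For every orthogonal projection $\pi$,
\[
\tr(\mathcal B-\sqrt5\,a)(\pi_+-\pi)\geq c_1\bigl(\tr\pi_+(1-\pi)+\tr(1-\pi_+)\pi\bigr)=c_1|\pi-\pi_+|^2\ .
\]
We sum this over $\pi=\pi_{W_e}$ and use $\sum_e\tr(\pi_+-\pi_{W_e})=0$. With $\Phi(x)=3\lambda(x)-3-x/2g$, (\ref{amgm}) becomes
\begin{equation}\label{last}
\ln|\det T|-\frac{|\sigma|^2}{2g}\leq\sum_i\Phi(\sigma_i^2)-\frac{c_1}2\sum_e|\pi_{W_e}-\pi_+|^2\ .
\end{equation}

At $\sigma_i=\pm s$ the block has the eigenvector $(1,\pm a)$ with eigenvalue $1$, so $\lambda(s^2)=1$. Differentiating the equation for $\lambda$ gives
\[
\lambda'=\frac{a^2}{6(1+a^2)\,(1-5a^2/\lambda^2)}\ .
\]
Thus $\Phi''<0$, and $\Phi'(s^2)=0$ by the definition of $a$. It follows that $\Phi(\sigma_i^2)\leq\Phi(s^2)-c_2(|\sigma_i|-s)^2$ for all real $\sigma_i$, with $c_2>0$ depending only on $g$.

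Each block of $\pi_+$ is a bounded smooth function of $\sigma_i$, so $|\pi_+-\pi_{W_{aq}}|\leq C|\sigma-sq|$ with $C$ independent of $N_f$. Substituting these two bounds into (\ref{last}) gives the inequality of Lemma \ref{site}, with constant term $N_f(\ln C_a+\Phi(s^2))$. Every step is an equality at $\sigma=sq$, $W_e=W_{aq}$, where $|\tau|=\bigl(\Sigma_0(1+a^2)^3\bigr)^{-N_f}$. The constant term is therefore $N_f\varphi_0$.

\end{document}
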